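# On the Limits of Learning the Missing Mass of Geometric Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The missing mass can be learned in relative error for geometric distributions, but not for dithered ones. This paper finds the limit of learnability among mixtures of geometric distributions. When the ratios of the components range over $[a,b]$, we determine the minimax relative error up to constants. It is $n^{-\gamma}/\sqrt{\log n}$ if $b^2<a$, with $\gamma$ an explicit elliptic integral. It is $(\log\log n)^{3/4}/(\log n)^{1/4}$ if $b^2=a$, and it does not vanish if $b^2>a$. When uniformity is not required, the light-tailed mixtures are learnable and so are the heavy-tailed ones, but no estimator learns both.

## 1 Introduction

Let $X_1,\dots,X_n$ be drawn independently from an unknown distribution $p$ on $\mathbb N_+$, and let $\hat p_n$ be their empirical distribution. The set of unseen symbols and its probability, the *missing mass*, are
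$$E_n:=\{x:\hat p_n(x)=0\},\qquad M_n:=p(E_n).$$
An estimator is a sequence of functions $\hat M_n:\mathbb N_+^n\to[0,1]$. Since $M_n$ tends to zero, we judge estimators by their relative error.

**Definition 1.** An estimator *learns* a family $\mathcal P$ if $\hat M_n/M_n\to1$ in probability under every $p\in\mathcal P$. The *minimax relative error* $\epsilon_n(\mathcal P,\delta)$ is the infimum of those $\epsilon>0$ for which some estimator satisfies
$$\sup_{p\in\mathcal P}\mathbf P_p\left\{\left|\hat M_n/M_n-1\right|>\epsilon\right\}\le\delta .$$

The classical estimator is that of Good and Turing, the number of singletons divided by $n$ (Good, 1953). Its additive error is well understood (McAllester and Schapire, 2000; Rajaraman et al., 2017). Ohannessian and Dahleh (2012) showed that it learns power laws and fails on geometric distributions. Ben-Hamou et al. (2017) extended the positive result to many other tails that are heavier than geometric.

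Mossel and Ohannessian (2015) proved that no estimator learns all distributions, or even a family of dithered geometric ones. They also showed that a plug-in estimator learns the geometric family $p_\alpha(x)=(1-\alpha)\alpha^{x-1}$, with error of order at most $\log n/\sqrt n$. They asked which other families are learnable, at what rates, and when the convergence is uniform. Ayed et al. (2021) later gave a Bayesian proof of the impossibility and studied rates for regularly varying tails. To our knowledge, no sharp rate was known for a nonparametric family of light tails.

We ask how far learnability extends from the geometric family into its convex hull, that is, to the mixtures
$$p_\mu(x):=\int p_\alpha(x)\,\mu(d\alpha),$$
where $\mu$ is a probability measure on $(0,1)$. These distributions are completely monotone, so they have none of the local irregularity that dithering creates. We write $\mathcal G[a,b]$ for the mixtures with $\mu([a,b])=1$.

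Our main contribution is the order of the minimax relative error over $\mathcal G[a,b]$, for all $0<a<b<1$. Uniform learning is possible exactly when the decay rates $\log(1/\alpha)$ are confined to within a factor of two of each other. The same threshold leads to a second result, which is that learnability is not preserved by unions. Every estimator that learns the finite mixtures must fail on a heavy-tailed mixture on which Good-Turing succeeds.

Our argument uses the duality between linear estimators and two-point lower bounds, developed by Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). The last of these also evaluates the dual problem by complex analysis. Our target is random, and we handle this with the pivotal event of Mossel and Ohannessian. A related deterministic problem, the extrapolation of completely monotone functions, is studied by Brown and Grabovsky (2024).

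Section 2 states and proves the main result. Section 3 interprets the threshold and treats learning without uniformity, with the details in the appendix. Section 4 gives a summary and open questions.

#### Notation

We write $\Delta_\alpha$ for the unit mass at $\alpha$ and $\|\sigma\|$ for the total variation norm of a signed measure. The definition of $p_\mu$ extends linearly to signed measures, and $\sum_{y>x}p_\mu(y)=\int\alpha^x\,d\mu$. For a polynomial $P$, $\|P\|_2$ is the Euclidean norm of its coefficients. The positive constants $c,C$ may change from line to line, and $f\asymp g$ means that $cg\le f\le Cg$ eventually. In Section 2 they depend only on $a$, $b$ and $\delta$.

## 2 Main Result

We first define the exponent. When $b^2<a<b$, let
$$u:=\frac{a+b^2}{2b\sqrt a},\qquad v:=\frac{1+a}{2\sqrt a},\qquad S(t):=(t^2-1)(t-u)(t-v),$$
so that $1<u<v$, and let
$$\xi:=\frac{\int_1^u t\,S(t)^{-1/2}\,dt}{\int_1^u S(t)^{-1/2}\,dt},\qquad \gamma:=\frac1{\log(1/a)}\int_1^\xi\frac{\xi-t}{\sqrt{S(t)}}\,dt .$$

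**Theorem 2.** *Let $0<a<b<1$. There exists $\delta_0=\delta_0(a,b)>0$ such that for every fixed $\delta\in(0,\delta_0]$,*
$$\epsilon_n(\mathcal G[a,b],\delta)\asymp\begin{cases}n^{-\gamma}(\log n)^{-1/2}&\text{if }b^2<a,\\[2pt] (\log\log n)^{3/4}(\log n)^{-1/4}&\text{if }b^2=a,\\[2pt] 1&\text{if }b^2>a.\end{cases}$$
*In the first case $0<\gamma<\frac12$. The upper bounds hold for every $\delta\in(0,1)$, with an estimator that depends only on $a$ and $b$.*

**Remark 3.** Since $\gamma<\frac12$, mixing over any interval, however short, costs a power of $n$ compared with the geometric family. The cost can be severe. For $[a,b]=[\frac1{36},\frac19]$ we have $v-u=2$, the integral is elementary, and $\gamma=\log(25/24)/(2\log36)\approx0.0057$.

### 2.1 Proof Outline

The substitution $z=\sqrt a/\alpha$ maps $[a,b]$ onto the interval
$$I:=[\sqrt a/b,\ 1/\sqrt a\,].$$
The three cases of the theorem correspond to $I$ missing, touching or entering the closed unit disc. The following quantity measures how well a polynomial can separate $I$ from the disc.

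**Definition 4.** For $d\ge0$, let
$$\rho_d:=\min_{\deg P\le d}\ \max\Big\{\|P\|_2,\ \max_{z\in I}|P(z)-1|\Big\},$$
where $P$ has real coefficients. Let $P_d(z)=\sum_jc_{d,j}z^j$ be a minimizer.

The sequence $\rho_d$ is nonincreasing and at most $1$. Its order is as follows.

**Lemma 5.** *If $b^2<a$, then $0<\gamma<\frac12$ and $\rho_d\asymp d^{-1/2}a^{\gamma d}$. If $b^2=a$, then $\rho_d\asymp(\log d)^{3/4}d^{-1/4}$. If $b^2>a$, then $\rho_d\asymp1$.*

It therefore suffices to bound the minimax error above and below by constant multiples of $\rho_d$, for degrees $d=\log_{1/a}n+O(1)$. There are three steps.

- We use the coefficients of $P_d$ as a filter on the empirical distribution. The two terms in Definition 4 bound its noise and its bias.
- The dual of Definition 4 gives a signed measure, with which we perturb the mixing distribution. The sample barely detects the perturbation, yet on a pivotal event the missing mass changes by a relative amount of order $\rho_d$.
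- We prove Lemma 5, which does not depend on the other two steps.

### 2.2 Proof Details

We repeatedly use the bound $\mathbf P\{x\in E_n\}=(1-p(x))^n\le1/(np(x))$.

#### Filtering

The first lemma turns estimates of individual probabilities into an estimate of the missing mass. It does not require them to be independent of $E_n$.

**Lemma 6.** *Suppose that $p(x+1)\le b\,p(x)$ for all $x$, and that $p(x+1)\ge a\,p(x)$ for $x\ge x_0$. Let $1\le L<np(x_0)$ and $\ell:=\min\{x:np(x)\le L\}$. Suppose that the statistics $\tilde p(x)$ satisfy*
$$|\mathbf E\tilde p(x)-p(x)|\le\epsilon\,p(x),\qquad \operatorname{Var}\tilde p(x)\le\epsilon^2p(x)/n\qquad(x\ge\ell).$$
*Then, with probability at least $1-3/((1-b)L)$,*
$$\Big|\frac1{M_n}\sum_{x\in E_n}\tilde p(x)-1\Big|\le\frac{2L^3\epsilon}{a(1-\sqrt b)}.$$

*Proof.* For $x<\ell$ we have $np(x)>Lb^{-(\ell-1-x)}$. By a union bound, $E_n\subseteq[\ell,\infty)$ except with probability at most $1/((1-b)L)$.

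The first $x$ with $np(x)\le1/L$ exceeds $x_0$, so it has $p(x)\ge a/(nL)$. It is observed with probability at most $1/L$. When it is not observed, $M_n\ge a/(nL)$.

Finally,
$$\mathbf E\sum_{x\ge\ell}|\tilde p(x)-p(x)|\le\epsilon\sum_{x\ge\ell}\Big(p(x)+\sqrt{p(x)/n}\Big)\le\frac{2L\epsilon}{n(1-\sqrt b)}.$$
By Markov's inequality, the random sum exceeds $L$ times this bound with probability at most $1/L$. The three estimates together give the claim. ∎

For $0\le d\le x-1$, define the filter
$$\tilde p_d(x):=\sum_{j=0}^dc_{d,j}\,a^{j/2}\,\hat p_n(x-j).\tag{1}$$
This is an average of $n$ i.i.d. terms. For any mixture $p=p_\mu$,
$$\mathbf E\tilde p_d(x)=\int p_\alpha(x)P_d(\sqrt a/\alpha)\,d\mu,\qquad \operatorname{Var}\tilde p_d(x)\le\frac1n\sum_{j=0}^dc_{d,j}^2\,a^jp(x-j).\tag{2}$$
Our estimator is $\sum_{x\in E_n}\tilde p_{x-1}(x)$, clipped to $[0,1]$. The series converges absolutely because $|c_{d,j}|\le1$, and clipping cannot increase the error.

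Let $p\in\mathcal G[a,b]$. Then $a\le p(x+1)/p(x)\le b$ for all $x$, so $a^jp(x-j)\le p(x)$. By (2), the hypotheses of Lemma 6 hold with $x_0=1$ and $\epsilon=\rho_{\ell-1}$, as soon as $n>L/(1-b)$. Take $L=3/((1-b)\delta)$. Since $(1-b)a^{\ell-1}\le p(\ell)\le L/n$, we have $\ell-1\ge\log_{1/a}n-C$. With Lemma 5, this proves the upper bounds of Theorem 2.

#### Dithering the Mixing Distribution

For the lower bounds, set $L:=4/(1-a)^2$. Let $n$ be large, and let $m$ be the integer with
$$L\le na^m<L/a.$$

Give $C(I)\times\mathbb R^{m+1}$ the norm $\max\{\|f\|_\infty,\|c\|_2\}$. Then $\rho_m$ is the distance from $(1,0)$ to the subspace of pairs consisting of a polynomial of degree at most $m$ and its coefficient vector. By the Hahn–Banach theorem, some functional of norm at most $1$ vanishes on this subspace and equals $\rho_m$ at $(1,0)$. Writing it as $(f,c)\mapsto\int f\,d\sigma-\sum_jc_js_j$, we obtain
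$$\|\sigma\|\le1,\qquad s_j=\int z^j\,d\sigma\quad(0\le j\le m),\qquad\sum_{j=0}^ms_j^2\le1,\qquad s_0=\rho_m.$$

Let $\tau$ be the image of $a^{m/2}z^m\sigma(dz)$ under $z\mapsto\alpha=\sqrt a/z$. This is a signed measure on $[a,b]$. With $D(x):=\int\alpha^x\,d\tau$, we have
$$\|\tau\|\le1,\qquad\int\alpha^m\,d|\tau|\le a^m,\qquad D(x)=a^{(m+x)/2}s_{m-x}\quad(0\le x\le m).\tag{3}$$
In particular, $|D(0)|\le a^{m/2}$ and $D(m)=a^m\rho_m$. For a constant $\lambda\in(0,\frac12]$ to be chosen, let
$$\mu:=\tfrac12|\tau|+\big(1-\tfrac12\|\tau\|\big)\Delta_a,\qquad\mu':=\mu+\lambda\big(\tau-D(0)\Delta_a\big).$$
Both are probability measures on $[a,b]$. Write $p=p_\mu$ and $p'=p_{\mu'}$, and note that $p\ge\frac12p_a$ and $p\ge\frac12p_{|\tau|}$.

**Lemma 7.** *The total variation distance between the laws of the sample under $p$ and under $p'$ is at most $C\lambda$, where $C$ depends only on $a$.*

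*Proof.* For $1\le x\le m$, Equation (3) gives
$$p_\tau(x)^2=(D(x-1)-D(x))^2\le2a^{m+x-1}\big(s_{m-x+1}^2+s_{m-x}^2\big).$$
Dividing by $p(x)\ge\frac12(1-a)a^{x-1}$ and summing, we get $\sum_{x\le m}p_\tau(x)^2/p(x)\le8a^m/(1-a)$. We also have
$$\sum_{x>m}\frac{p_\tau(x)^2}{p(x)}\le2\sum_{x>m}p_{|\tau|}(x)\le2a^m,\qquad\sum_x\frac{D(0)^2p_a(x)^2}{p(x)}\le2a^m.$$
Hence $\chi^2(p'\|p)\le24\lambda^2a^m/(1-a)\le C\lambda^2/n$. The Kullback–Leibler divergence between the two sample laws is thus at most $C\lambda^2$, and Pinsker's inequality gives the claim. ∎

#### Pivotal Event

Following Mossel and Ohannessian, we work on the event that the sample covers exactly an initial segment:
$$A:=\big\{\{X_1,\dots,X_n\}=\{1,\dots,m\}\big\}.$$

**Lemma 8.** *For large $n$, we have $\mathbf P_p(A)\ge\eta:=\frac12e^{-4L/a}$. On $A$, we have $p'(E_n)/p(E_n)\ge1+\lambda\rho_m/4$.*

*Proof.* By (3), the tail $T:=\sum_{x>m}p(x)$ is at most $2a^m\le2L/(an)$. So no sample exceeds $m$ with probability $(1-T)^n\ge e^{-4L/a}$. Conditioning on this only increases the probabilities of $1,\dots,m$. One of these symbols is then missing with probability at most
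$$\sum_{x=1}^m\frac2{n(1-a)a^{x-1}}\le\frac2{(1-a)^2L}=\frac12.$$

On $A$ we have $p(E_n)=T$ and $p'(E_n)=T+\lambda a^m(\rho_m-D(0))$. Lemma 5 gives $a^{m/2}=o(\rho_m)$ in all three cases. Thus $|D(0)|\le\rho_m/2$ for large $n$, and the second claim follows. ∎

Fix $\lambda$ so that the distance in Lemma 7 is at most $\eta/2$. Put $\epsilon=\lambda\rho_m/10$, so that $(1+\epsilon)/(1-\epsilon)<1+\lambda\rho_m/4$. Given any estimator, let $B$ and $B'$ be the events that its relative error exceeds $\epsilon$ for the targets $p(E_n)$ and $p'(E_n)$, respectively. By Lemma 8, $A\subseteq B\cup B'$. Therefore
$$\mathbf P_p(B)+\mathbf P_{p'}(B')\ge\mathbf P_p(A)-\eta/2\ge\eta/2.$$
With $\delta_0=\eta/5$, it follows that $\epsilon_n(\mathcal G[a,b],\delta)\ge\lambda\rho_m/10$ for all $\delta\le\delta_0$. With Lemma 5, this proves the lower bounds of Theorem 2.

#### Approximation Away from the Threshold

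It remains to prove Lemma 5. We use the following consequence of Cauchy–Schwarz:
$$|P(z)|\le\|P\|_2\,(1-|z|^2)^{-1/2}\qquad(|z|<1).\tag{4}$$
If $b^2>a$, apply (4) at the left endpoint of $I$. This gives $1-\rho_d\le C\rho_d$, which settles that case.

Now let $b^2<a$. The map $w=(z+1/z)/2$ sends the unit circle onto $[-1,1]$ and $I$ onto $J:=[u,v]$. Let $\Gamma:=[-1,1]\cup J$, and let $\omega$ be its equilibrium measure. The Green function of the complement of $\Gamma$, with pole at infinity, is
$$g(w)=\int\log|w-t|\,d\omega(t)-\log\operatorname{cap}\Gamma.$$
It is continuous, zero on $\Gamma$ and positive elsewhere. We need two known facts. Both are stated, up to an affine change of variable, in Section 1 of Eremenko and Yuditskii (2011).

- On the gap $(1,u)$, we have $g(t)=\int_1^t(\xi-s)S(s)^{-1/2}ds$. Hence $g'(\xi)=0$ and $e^{-g(\xi)}=a^\gamma$.
- (Fuchs, 1978.) The best uniform approximation on $\Gamma$ of the indicator of $J$, by polynomials of degree at most $d$, has error $\asymp d^{-1/2}e^{-dg(\xi)}$.

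The Green function for $[-1,1]$ alone is $\log|z|$, with $|z|>1$, and it dominates $g$. So $0<g(\xi)<\log(\sqrt a/b)<\frac12\log(1/a)$, which means that $0<\gamma<\frac12$.

The identity $Q(w)=P(z)+P(1/z)$ defines a bijection between real polynomials of degree at most $d$, and
$$2\|P\|_2^2\le\frac1\pi\int_0^\pi Q(\cos\theta)^2\,d\theta\le4\|P\|_2^2.$$
By (4), $|Q(w)-P(z)|\le C\|P\|_2$ for $z\in I$. Taking $Q$ from Fuchs's theorem therefore gives $\rho_d\le Cd^{-1/2}a^{\gamma d}$.

For the converse, let $Q$ correspond to $P_d$. Then
$$\int_{-1}^1|Q(t)|\,dt+\max_J|Q-1|\le C\rho_d.\tag{5}$$
Fuchs's lower bound does not apply, because (5) controls only an integral on $[-1,1]$. We instead test $Q$ against a power of the complex Green function, corrected to be single-valued in the manner of Widom (1969).

Let $N=d+3\ge4$, and let $\vartheta$ be the fractional part of $N\omega(J)$. For $\operatorname{Im}w>0$ define, with principal branches,
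$$H(w):=(\operatorname{cap}\Gamma)^N\exp\Big(-N\int\operatorname{Log}(w-t)\,d\omega(t)\Big)(w-1)^{1-\vartheta}(w-u)^\vartheta.$$
Its boundary arguments on $(v,\infty)$, $(1,u)$ and $(-\infty,-1)$ are $0$, $\pi(\vartheta-N\omega(J))$ and $\pi(1-N)$. All are multiples of $\pi$, so $H$ extends by reflection to an analytic function on $\mathbb C\setminus\Gamma$, with
$$|H(w)|=e^{-Ng(w)}|w-1|^{1-\vartheta}|w-u|^\vartheta.$$
Thus $|H|\le C$ near $\Gamma$, $|H(\xi)|\ge c\,a^{\gamma d}$, and $QH=O(|w|^{-2})$ at infinity. The last property shows that the integrals of $QH$ around the two intervals sum to zero. Shrinking the contours onto the intervals and using (5), we get
$$\Big|\oint_JH\,dw\Big|=\Big|\oint_J(1-Q)H\,dw-\oint_{[-1,1]}QH\,dw\Big|\le C\rho_d.\tag{6}$$

We evaluate the left side by opening the contour into the line $\operatorname{Re}w=\xi$. On this line,
$$\frac{H(\xi+iy)}{H(\xi)}=\exp\Big(-N\!\int\operatorname{Log}\Big(1+\frac{iy}{\xi-t}\Big)d\omega(t)\Big)\Big(1+\frac{iy}{\xi-1}\Big)^{1-\vartheta}\Big(1+\frac{iy}{\xi-u}\Big)^{\vartheta}.$$
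Put $y=s/\sqrt N$. Since $\int(\xi-t)^{-1}d\omega=g'(\xi)=0$, the ratio tends to $e^{-\kappa s^2/2}$, where $\kappa=\int(\xi-t)^{-2}d\omega>0$. Its modulus is at most
$$(1+C|s|)\Big(1+\frac{s^2}{N(v+1)^2}\Big)^{-N/2}\le(1+C|s|)\Big(1+\frac{s^2}{4(v+1)^2}\Big)^{-2},$$
which is integrable. By dominated convergence, the left side of (6) is asymptotic to $|H(\xi)|\sqrt{2\pi/(\kappa N)}$. Hence $\rho_d\ge c\,d^{-1/2}a^{\gamma d}$.

#### Approximation at the Threshold

Let $b^2=a$, and let $d$ be large. Now $I=[1,1/\sqrt a]$ maps onto $[1,v]$, and $P(1/z)$ need not be small on $I$. We therefore use the multiplicative correspondence
$$R:=1-P,\qquad Q(w):=R(z)R(1/z).\tag{7}$$
Here $Q$ is a real polynomial of degree at most $d$, and $Q(\cos\theta)=|R(e^{i\theta})|^2$.

*Upper bound.* We build an approximate step by amplifying a Jackson approximation, as in Diakonikolas et al. (2010). Let $y=C_0(\log d)/d$. Consider the function equal to $\frac45$ on $[-1,1-y]$, equal to $\frac15$ on $[1,v]$, and linear in between. By Jackson's theorem, it is within $\frac1{10}$ of a polynomial $q$ of degree at most $C/y$.

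Let $r=\lceil13\log d\rceil$ and $Q_0(t):=\mathbf P\{\operatorname{Binomial}(r,q(t))>r/2\}$. For a large enough constant $C_0$, this is a polynomial of degree at most $d/2$. It takes values in $[0,1]$ on $[-1,v]$. By Hoeffding's inequality, $Q_0\ge1-1/d$ on $[-1,1-y]$ and $Q_0\le1/d$ on $[1,v]$.

Set $Q=Q_0^2+d^{-2}$. By the Fejér–Riesz theorem, $Q$ has the form (7), where $R$ is real, has degree at most $d$, has no zeros in the closed unit disc, and satisfies $R(0)>0$. Since $|R|\ge1/d$ on the circle, the same holds in the disc. Thus for $z\in I$,
$$|P(z)-1|=\frac{Q(w)}{|R(1/z)|}\le\frac2d.$$
Moreover,
$$\|P\|_2^2=1-2R(0)+\|R\|_2^2\le2(1-R(0))+d^{-2}\le-2\log R(0)+d^{-2}.$$
Since $\log|R|$ is harmonic in the disc,
$$-2\log R(0)=-\frac1\pi\int_0^\pi\log Q(\cos\theta)\,d\theta\le\frac4d+C\sqrt y\,\log d,$$
where we split the integral at $\cos\theta=1-y$. Hence $\rho_d^2\le C(\log d)^{3/2}d^{-1/2}$.

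*Lower bound.* Take $P=P_d$ in (7), and write $\rho=\rho_d$ and $k=\frac15\log d$. By the upper bound, $\rho\le e^{-k}$.

Our first step is the argument behind Bode's sensitivity integral in control theory. Let $\psi(s):=s-1-\log s\ge0$ and $c_0:=P(0)$, so that $|c_0|\le\rho$. The average of $Q(\cos\theta)$ is $1-2c_0+\|P\|_2^2$. By Jensen's formula, the average of its logarithm is at least $2\log(1-c_0)\ge-2c_0-2c_0^2$. Therefore
$$\frac1\pi\int_0^\pi\psi(Q(\cos\theta))\,d\theta\le3\rho^2.\tag{8}$$

Next we show that the smallness of $Q$ on $[1,v]$ spreads to the left of $1$. Let $y>0$ be small, let $x\in[1-y,1]$, and let
$$\Pi(t):=\frac{y}{\pi((t-x)^2+y^2)}\le\frac{Cy}{(y+|t-1|)^2}.$$
For every complex $\zeta$, the Poisson formula gives
$$\int_{\mathbb R}\log|t-\zeta|\,\Pi(t)\,dt=\log\big|x-\operatorname{Re}\zeta+i(y+|\operatorname{Im}\zeta|)\big|\ge\log|x-\zeta|.$$
Factoring $Q$, we deduce that $\log Q(x)\le\int_{\mathbb R}\log|Q(t)|\,\Pi(t)\,dt$. We split this integral into three parts.

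- On $[-1,1]$, put $t=\cos\theta$. We have $\log Q\le1+\psi(Q)$ and $\Pi(t)\sin\theta\le C/\sqrt y$. By (8), this part is at most $1+C\rho^2/\sqrt y$.
- On $(1,v]$, put $t=(z+1/z)/2$ with $z\in I$. Then $|R(z)|\le e^{-k}$ and $1-z^{-2}\ge c\sqrt{t-1}$. By (4) and $\log(1+s)\le1+s^2$, we get $\log|Q(t)|\le-k+1+C\rho^2/\sqrt{t-1}$. The $\Pi$-mass of $(1,v]$ is at least $\frac14-Cy\ge\frac15$. So this part is at most $-k/5+1+C\rho^2/\sqrt y$.
- Elsewhere, $t=(z+1/z)/2$ with $1<|z|\le2|t|$. Since $\|R\|_2\le2$, we have $|Q(t)|\le4(d+1)(2|t|)^d$. So this part is at most $Cdy$.

Altogether, for a constant $C_1$ independent of $y$ and $d$,
$$\log Q(x)\le-\frac k5+2+\frac{C_1\rho^2}{\sqrt y}+C_1dy\qquad(1-y\le x\le1).$$
Choose $y=k/(20C_1d)$. If $C_1\rho^2/\sqrt y\ge k/20$, then $\rho^2\ge ck\sqrt y$. Otherwise $\log Q\le2-k/10$ on $[1-y,1]$. Then $\psi(Q(\cos\theta))\ge k/20$ for $0\le\theta\le\sqrt{2y}$, and (8) again gives $\rho^2\ge ck\sqrt y$.

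In both cases $\rho_d^2\ge c(\log d)^{3/2}d^{-1/2}$. This completes the proofs of Lemma 5 and Theorem 2. ∎

## 3 Discussions

### 3.1 The factor of two

The location of the threshold has a simple informal explanation. A sample from $p_a$ ends near $m=\log_{1/a}n$. Add a component of ratio $b$, weighted so that it contributes about one expected observation at $m$. This changes the missing mass by a constant factor.

At position $m-j$, the new component adds about $b^{-j}$ to a count whose standard deviation is about $a^{-j/2}$. The total evidence for its presence is therefore of order $\sum_j(a/b^2)^j$, which stays bounded exactly when $b^2>a$. The rates in the other two cases come from signed perturbations, whose components largely cancel in the well-observed range.

### 3.2 Learning without uniformity

Call a mixture *light-tailed* if $\mu$ is carried by $(0,b]$ for some $b<1$, and *heavy-tailed* otherwise. Equivalently, the light-tailed mixtures are those with a finite exponential moment.

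**Theorem 9.**

1. *One estimator learns all light-tailed mixtures. Its relative error is $O(n^{-c})$ in probability, where $c>0$ depends only on the supremum of the support of $\mu$.*
2. *The Good-Turing estimator learns all heavy-tailed mixtures.*
3. *Suppose that an estimator learns all finite mixtures. Then there are a heavy-tailed mixture $p^\star$ and sample sizes $n_k\to\infty$ such that $\hat M_{n_k}/M_{n_k}\to0$ in probability under $p^\star$.*

*In particular, the mixtures of geometric distributions form an unlearnable family that is the union of two learnable ones.*

The proof is in the appendix. The first part tunes the filter (1) using the sample maximum, the second uses log-convexity, and the third hides one component after another in the way just described.

Part 1 extends the positive result of Mossel and Ohannessian from a single geometric distribution to arbitrary light-tailed mixtures. With Theorem 2, it also gives an instance of the lack of uniformity that they anticipated. When $b^2>a$, every member of $\mathcal G[a,b]$ is learned at a polynomial rate, while the worst-case error does not tend to zero.

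Part 3 extends their impossibility of learning to completely monotone distributions. Here the estimator is wrong by an unbounded factor, with probability tending to one along a subsequence. This part also gives a precise sense in which Good-Turing cannot be improved: no estimator keeps all of its successes and adds the finite mixtures to them.

## 4 Summary

We have determined how far the learnability of the missing mass extends from geometric distributions to their mixtures. Uniform learning stops when the decay rates can differ by more than a factor of two, and we have found the minimax rate on both sides of this threshold and at it. Without uniformity, light tails and heavy tails can each be learned, but not by the same estimator.

Several questions remain. Our lower bounds concern small $\delta$, and we have not determined how the error depends on $\delta$. We have not optimized the exponent in Theorem 9(1), and it would be interesting to know whether the rates of Theorem 2 can be attained without knowledge of $a$ and $b$. Lastly, the calculation of Section 3.1 suggests the same threshold for estimating the tail of a mixture of exponential distributions, where the exact rates remain to be found.

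## Appendix A. Proof of Theorem 9

**(Notation and outline)** Let $p=p_\mu$, and let $b\le1$ now denote the supremum of the support of $\mu$. Constants may depend on $\mu$.

By Cauchy–Schwarz, $p(x+1)^2\le p(x)p(x+2)$. Also $p(x)\le b^{x-1}$, and for each $b'<b$ we have $p(x)\ge c\,(b')^x$. It follows that
$$p(x)^{1/x}\to b,\qquad p(x+1)/p(x)\uparrow b.\tag{9}$$
We prove the first two parts from (9). We then show how to hide one component, and iterate.

**(Light tails)** For $i\in\mathbb Z$, let $a_i=\exp(-(4/3)^{i+2})$ and $b_i=\exp(-(4/3)^i)$. Then $b_i^2<a_i<b_i$. Let $\hat M_n^{(i)}$ be the clipped sum over $x\in E_n$ of the filter (1), built for $[a_i,b_i]$ and used with degree $d=\lfloor(x-1)/5\rfloor$. For $n\ge2$, our estimator is $\hat M_n^{(\hat\imath)}$, where
$$\hat\imath:=\Big\lfloor\log_{4/3}\frac{\log n}{\max_jX_j}\Big\rfloor.$$

Suppose that $b<1$, and put $r=\log(1/b)$. By (9), $\max_jX_j/\log n\to1/r$ in probability. So with probability tending to one, $\hat\imath$ is one of the at most two integers $i$ with $(4/3)^i\le r\le(4/3)^{i+1}$. It suffices to analyze $\hat M^{(i)}_n$ for each such $i$, and for these we have
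$$a_i\le b^{4/3}<b\le b_i.$$

In (2), the ratios $\alpha\ge a_i$ contribute a bias of at most $\rho_d\,p(x)$. For $\alpha<a_i$ we have $1\le\sqrt{a_i}/\alpha\le1/\alpha$, and so $|P_d(\sqrt{a_i}/\alpha)-1|\le2\sqrt{d+1}\,\alpha^{-d}$. These ratios therefore contribute at most
$$2\sqrt x\,a_i^{\,x-1-d}\le2\sqrt x\,b^{16(x-1)/15}\le Cb^{x/20}p(x).$$

By (9), $p(x+1)\ge a_i\,p(x)$ beyond some $x_0$. Hence the variance in (2) is at most $\rho_d^2\,p(x)/n$ once $x-d\ge x_0$. By Lemma 5, $\rho_d$ decays exponentially.

Thus, for every fixed $L$ and all large $n$, Lemma 6 applies with $a_i$ in place of $a$ and with $\epsilon=Ce^{-c\ell}$, where $c$ depends only on $b$. Since $\ell\sim(\log n)/r$, part 1 follows.

**(Heavy tails)** Let $K_{n,j}$ be the number of symbols observed exactly $j$ times. By Corollary 5.3 of Ben-Hamou et al. (2017), Good-Turing is consistent in relative error if $\mathbf EK_{n,1}\to\infty$ and $\mathbf EK_{n,2}/\mathbf EK_{n,1}$ is bounded. We check both conditions when $b=1$.

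Let $\ell=\min\{x:np(x)\le1\}$ and $q=p(\ell)/p(\ell-1)$. As $n\to\infty$, we have $\ell\to\infty$ and $q\to1$. The monotonicity in (9) gives $np(x)\ge q^{x-\ell+1}$ for every $x$, on both sides of $\ell$. Therefore
$$U:=\sum_{x\ge\ell}np(x)\ge\frac q{1-q}\to\infty,\qquad\mathbf EK_{n,1}\ge U/e.$$

The count $Y$ of a symbol $x$ satisfies $\mathbf P\{Y=2\}\le np(x)$. It also satisfies $\mathbf P\{Y=2\}\le3\,\mathbf E\frac1{Y+1}\le3/(np(x))$. Using the first bound for $x\ge\ell$ and the second for $x<\ell$, we get
$$\mathbf EK_{n,2}\le U+\frac3{1-q}\le CU.$$
This proves part 2.

**(Hiding a component)** The next lemma is a contiguity argument in the sense of Le Cam.

**Lemma 10.** *Let $p$ be a finite mixture with largest ratio $b$, under which $\hat M_n/M_n\to1$ in probability. Let $\sqrt b<\beta<1$ and $0<\eta<1$. There are positive weights $h_n\to0$ such that, for all large $n$, the mixture $p'=(1-h_n)p+h_np_\beta$ satisfies*
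$$\mathbf P_{p'}\{\hat M_n\le\eta\,p'(E_n)\}\ge1-\eta.$$

*Proof.* Here $c$ and $C$ depend only on $p$ and $\beta$. We have $cb^x\le p(x)\le Cb^x$. Let $m=\lfloor\log_{1/b}n\rfloor$, so that $1\le nb^m\le1/b$. Let $h_n=W(b/\beta)^m$, which tends to zero for any constant $W$. We choose constants $L$, $W$ and $L'$, in this order.

For large $n$ we have $p'\ge p/2$. So under $p'$, some $x<m-L$ is missing with probability at most $Cb^L$. Choose $L$ to make this at most $\eta/3$.

For $x\ge m-L$,
$$\frac{p(x)}{p'(x)}\le\frac CW\Big(\frac b\beta\Big)^{x-m}\le\frac CW\Big(\frac\beta b\Big)^L.$$
Choose $W$ to make this at most $\eta/2$. Then $2p(E_n)\le\eta\,p'(E_n)$, except with probability at most $\eta/3$.

Let $F$ be the event that no sample exceeds $m+L'$. Under $p'$, it fails with probability at most $Cb^{L'}+W\beta^{L'}/b$. Choose the integer $L'$ to make this at most $\eta/3$.

Since $\beta^2>b$,
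$$Z:=\sum_{x\le m+L'}\frac{p'(x)^2}{p(x)}\le1+Ch_n^2\Big(\frac{\beta^2}b\Big)^{m+L'}=1+O(b^m)=1+O(1/n).$$
The event $B:=\{\hat M_n>2p(E_n)\}$ has $\mathbf P_p(B)\to0$ by assumption. By Cauchy–Schwarz,
$$\mathbf P_{p'}(B\cap F)\le\big(\mathbf P_p(B)\,Z^n\big)^{1/2}\to0.$$
Hence, for large $n$, we have $\hat M_n\le2p(E_n)\le\eta\,p'(E_n)$ with $p'$-probability at least $1-\eta$. ∎

**(Completing the proof)** Suppose that $\hat M_n$ learns all finite mixtures. Let $\beta_k=2^{-3^{-k}}$, so that $\beta_k>\sqrt{\beta_{k-1}}$ and $\beta_k\to1$. Start with $\mu_0=\Delta_{1/2}$ and $n_0=1$.

At step $k\ge1$, apply Lemma 10 to $p_{\mu_{k-1}}$, with $\beta=\beta_k$ and $\eta=2^{-k}$. This gives a sample size $n_k>n_{k-1}$ and a weight $0<t_k\le2^{-k}/n_{k-1}$ for which $\mu_k:=(1-t_k)\mu_{k-1}+t_k\Delta_{\beta_k}$ satisfies
$$\mathbf P_{p_{\mu_k}}\big\{\hat M_{n_k}\le2^{-k}p_{\mu_k}(E_{n_k})\big\}\ge1-2^{-k}.$$

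The weights are summable, so $\mu_k$ converges in total variation to a probability measure $\mu^\star$ on $(0,1)$. Moreover,
$$\mu^\star\ge\prod_{j>k}(1-t_j)\,\mu_k\ge\Big(1-\frac{2^{-k}}{n_k}\Big)\mu_k.$$
In particular, $\mu^\star$ charges every $\beta_k$, so $p^\star:=p_{\mu^\star}$ is heavy-tailed.

The same inequality gives $p^\star(E_{n_k})\ge\frac12p_{\mu_k}(E_{n_k})$. It also shows that every sample of size $n_k$ is at least $1-2^{-k}$ times as likely under $p^\star$ as under $p_{\mu_k}$. Consequently,
$$\mathbf P_{p^\star}\big\{\hat M_{n_k}\le2^{1-k}M_{n_k}\big\}\ge(1-2^{-k})^2,$$
which proves part 3. ∎
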